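# A Short Proof of the Kuroki–Cai Tetrad Criterion for Instrumental Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that several mutually uncorrelated covariates are instrumental variables for a treatment X and a response Y in a linear model. After adjustment for X, the covariance matrix of these covariates and Y has the form $\Omega-\lambda\lambda'$, with $\Omega$ positive definite and diagonal. Among covariance matrices with nonzero elements, Kuroki and Cai (2005) characterized this form by sign conditions, vanishing tetrad differences and inequalities. This paper gives a short, self-contained proof of their theorem. The vector $\lambda$ is read from one column of the matrix, and a one-line identity verifies the decomposition. For $p$ variables, the construction uses one sign condition and $p(p-3)/2$ tetrad equations, and no shorter list of tetrad equations suffices.

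## 1 INTRODUCTION

An instrumental variable (IV) allows a total effect to be estimated in spite of unobserved confounding (Bowden and Turkington, 1984; Brito and Pearl, 2002). Because the IV conditions refer to unobserved variables, data can be compared only with their observable consequences. One such consequence is the inequality of Pearl (1995) for a discrete treatment. Another, due to Kuroki and Cai (2005), is that several uncorrelated IVs force a conditional covariance matrix to have the form $\Omega-\lambda\lambda'$. Their main result (their Theorem 2) recognizes this form from the elements of the matrix, provided that these are nonzero.

Their proof defines each component of $\lambda$ as the square root of a ratio of covariances. It shows that each ratio is independent of two auxiliary indices, and recovers each covariance from a product of two roots. The observation of this paper is that the independence statement for a *single* component is already the required factorization. The other roots, and the work of fitting them together, can be dropped. The resulting proof calls on no lemma or outside theorem, and needs no induction or matrix inversion.

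Section 2 fixes the notation, and section 3 reviews earlier work. Section 4 contains the theorem, its proof and a comparison with the original proof. Section 5 gives a numerical example, and section 6 concludes.

## 2 PRELIMINARIES

### 2.1 COVARIANCES

Let X be a treatment, Y a response and W a set of covariates. Write $\sigma_{ab\cdot w}$ for the covariance of A and B given W, assume $\sigma_{xx\cdot w}>0$, and put

$$\sigma_{ab\cdot xw}=\sigma_{ab\cdot w}-\frac{\sigma_{ax\cdot w}\,\sigma_{bx\cdot w}}{\sigma_{xx\cdot w}}.\tag{1}$$

For variables $Z_1,\dots,Z_p$ with $Z_p=Y$, abbreviate $\sigma_{z_iz_j\cdot xw}$ to $\sigma_{ij}$ and let $\Sigma=(\sigma_{ij})$. The question is when

$$\Sigma=\Omega-\lambda\lambda'\tag{2}$$

for a positive definite diagonal matrix $\Omega$ and a real vector $\lambda$.

### 2.2 SIGN CHANGES

A *sign change* replaces $\Sigma$ by $Q\Sigma Q$, where $Q$ is diagonal with diagonal elements $q_i=\pm1$. Since $Q^2=I$ and

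$$Q(\Omega-\lambda\lambda')Q=\Omega-(Q\lambda)(Q\lambda)',\tag{3}$$

a sign change does not affect whether a matrix has the form (2).

## 3 TETRAD DIFFERENCE

The conditions of interest are, for distinct indices,

$$\sigma_{ij}\sigma_{kl}=\sigma_{ik}\sigma_{jl}\tag{4}$$

and

$$\frac{\sigma_{ij}\sigma_{ik}}{\sigma_{jk}}\le\sigma_{ii}.\tag{5}$$

A sign change multiplies both sides of (4) by $q_iq_jq_kq_l$ and leaves (5) unaltered. It is therefore immaterial whether these conditions are imposed before or after it.

The tetrad equations (4) go back to the work of Spearman (1904) on a single common factor, where the covariance matrix has the form $\Omega+\lambda\lambda'$. Anderson and Rubin (1956) and Bekker and de Leeuw (1987) gave characterizations of that form, and the latter is the model for the theorem of Kuroki and Cai. Wermuth and Marchetti (2014) studied the form (2) as the inverse of a one-factor correlation matrix, using the result of Anderson and Rubin and properties of M-matrices. Leung, Drton and Hara (2016, Theorem 5.3) gave the tetrad characterization of (2) for positive definite matrices, under the name *coSpearman matrix*.

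The two ingredients used below are also known.

1) Identity (7) is, up to notation, the one-factor "linear eliminant" of Drton, Sturmfels and Sullivant (2007, Remark 11), who note that it is a combination of two tetrads.

2) Finding one loading from three covariances, and the others by division, is the usual way to identify a factor model that is assumed to hold (e.g. Bollen, 1989).

The contribution here is to combine them into a complete existence proof. The detailed comparison in section 4 is with the proof of Kuroki and Cai. I have not examined the proofs of Anderson and Rubin, of Bekker and de Leeuw, or of Leung et al., and cannot exclude that a similar arrangement occurs in the literature on factor analysis.

## 4 INSTRUMENTAL VARIABLE (IV) METHOD

### 4.1 IDENTIFICATION

This subsection motivates the construction, and the proof does not depend on it. Suppose that, in a linear structural equation model, $Z_1,\dots,Z_{p-1}$ are conditional IVs given W and are uncorrelated given W. The total effect $\tau$ of X on Y then satisfies $\sigma_{z_iy\cdot w}=\tau\,\sigma_{z_ix\cdot w}$ (Brito and Pearl, 2002). Put $\beta=\sigma_{yx\cdot w}/\sigma_{xx\cdot w}$. As Kuroki and Cai computed, (1) gives

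$$\sigma_{ij}=-\frac{\sigma_{z_ix\cdot w}\,\sigma_{z_jx\cdot w}}{\sigma_{xx\cdot w}},\qquad \sigma_{ip}=(\tau-\beta)\,\sigma_{z_ix\cdot w}\tag{6}$$

for distinct $i,j<p$. Hence $\sigma_{ip}\sigma_{jp}=-c\,\sigma_{ij}$, where $c=\sigma_{xx\cdot w}(\tau-\beta)^2$. When $\tau\ne\beta$, the column of Y and the single number $c$ thus determine all off-diagonal elements. The proof derives this same relation from (4).

### 4.2 LINEAR CASE

**THEOREM 1 (Kuroki and Cai, 2005)**
Let $\Sigma$ be a covariance matrix of order $p\ge3$, possibly singular, whose off-diagonal elements are nonzero. Then $\Sigma$ has the form (2) if and only if, after a sign change, its off-diagonal elements are negative and (4) and (5) hold for all distinct indices. □

The original statement has $p\ge4$. For $p=3$, condition (4) is empty.

**PROOF OF THEOREM 1**

Assume (2). Then $\sigma_{ij}=-\lambda_i\lambda_j\neq0$ for $i\ne j$, so by (3) a sign change makes every $\lambda_i$ positive. The off-diagonal elements are now negative, both sides of (4) equal $\lambda_i\lambda_j\lambda_k\lambda_l$, and the left side of (5) is $-\lambda_i^2\le\sigma_{ii}$.

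Conversely, by (3) we may assume that the sign change has been made. For $1\le i<j<p$,

$$\sigma_{ij}\,\sigma_{1p}\,\sigma_{2p}\;=\;\sigma_{1j}\,\sigma_{ip}\,\sigma_{2p}\;=\;\sigma_{12}\,\sigma_{ip}\,\sigma_{jp}.\tag{7}$$

The first equality is trivial if $i=1$, and otherwise is (4) for the indices $(j,i,1,p)$. The second is trivial if $j=2$, and otherwise is (4) for $(1,j,2,p)$. Put

$$c=-\frac{\sigma_{1p}\,\sigma_{2p}}{\sigma_{12}}>0,\qquad \lambda=\frac{1}{\sqrt c}\,(\sigma_{1p},\dots,\sigma_{p-1,p},\,-c)'.\tag{8}$$

Then $\lambda_i\lambda_p=-\sigma_{ip}$ for $i<p$, and (7) gives $\lambda_i\lambda_j=\sigma_{ip}\sigma_{jp}/c=-\sigma_{ij}$ for $i<j<p$. So $\Omega=\Sigma+\lambda\lambda'$ is diagonal, with diagonal elements $\sigma_{ii}+\lambda_i^2>0$. Q.E.D.

This completes the proof of the theorem. Its first half is the same substitution as in the original. The simplification lies in the second half, as Table 1 shows.

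*Table 1: The two constructions of the decomposition*

| | Kuroki and Cai (2005) | This paper |
|---|---|---|
| Definition of $\lambda$ | $p$ square roots of ratios | One column and one square root |
| Independence of auxiliary indices | Proved for every component | No indices to choose |
| Check of $\sigma_{ij}=-\lambda_i\lambda_j$ | Product of two roots, with absolute values | Identity (7) |
| Tetrad equations used | Those of arbitrary quadruples | $p(p-3)/2$, all involving Y |
| Sign information used | All off-diagonal elements | The sign of $c$ |

The last two rows can be stated as a criterion that involves neither sign changes nor (5).

**COROLLARY 1**
Under the assumptions of Theorem 1, $\Sigma$ has the form (2) if and only if $\sigma_{12}\sigma_{1p}\sigma_{2p}<0$ and

$$\begin{aligned}\sigma_{ij}\sigma_{1p}&=\sigma_{1j}\sigma_{ip}&&(2\le i<j<p),\\ \sigma_{1j}\sigma_{2p}&=\sigma_{12}\sigma_{jp}&&(3\le j<p).\end{aligned}\tag{9}$$

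□

**PROOF OF COROLLARY 1**

If (2) holds, substituting $\sigma_{ij}=-\lambda_i\lambda_j$ gives (9) and $\sigma_{12}\sigma_{1p}\sigma_{2p}=-(\lambda_1\lambda_2\lambda_p)^2<0$. Conversely, (9) gives (7) and the sign condition gives $c>0$, so the construction (8) applies unchanged. Q.E.D.

The list (9) has $\binom{p-2}{2}+(p-3)=p(p-3)/2$ equations. This is the known codimension of the one-factor model (Drton et al., 2007, Theorem 2). A standard dimension count shows that no proof can manage with a shorter list.

**PROPOSITION 1**
Let $p\ge4$, and fix a list of fewer than $p(p-3)/2$ of the equations (4). Some positive definite matrix with negative off-diagonal elements satisfies the listed equations and all of (5), but does not have the form (2). □

**PROOF OF PROPOSITION 1**

For real numbers $t_{ij}=t_{ji}$ $(i\ne j)$, put $\sigma_{ij}=-e^{t_{ij}}$ and $\sigma_{ii}=1+\sum_{j\ne i}e^{t_{ij}}$. This matrix is positive definite by diagonal dominance, and (5) holds because its left side is negative.

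Each equation (4) becomes a homogeneous linear equation in $t$. The solutions of the listed equations therefore form a space of dimension greater than $p(p-1)/2-p(p-3)/2=p$. But (2) forces $t_{ij}=\log|\lambda_i|+\log|\lambda_j|$, which confines $t$ to a space of dimension at most $p$. Any solution outside that space gives the required matrix. Q.E.D.

The remaining square root cannot be replaced by rational operations either. The integer matrix of order 4 with diagonal elements $7$ and off-diagonal elements $-2$ is positive definite and has the form (2), but necessarily $\lambda_i^2=2$ for every $i$.

### 4.3 DISCRETE CASE

For dichotomous variables, Kuroki and Cai apply (1) to the covariances within a stratum of W. The resulting $\Sigma$ is the covariance matrix, in that stratum, of the residuals from linear regression on X. Since Theorem 1 and Corollary 1 make no distributional assumption, they cover this case whenever the off-diagonal elements are nonzero.

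## 5 APPLICATION

Kuroki and Cai (2005, equation (14)) study a process for painting car bodies. For two candidate IVs and the response, they report

$$\Sigma=\begin{pmatrix}0.682&-0.069&0.0134\\-0.069&0.840&0.0130\\0.0134&0.0130&0.756\end{pmatrix}.$$

Here $p=3$, so the list (9) is empty, and the decomposition exists simply because $\sigma_{12}\sigma_{13}\sigma_{23}<0$. Formula (8) gives

$$c\approx0.00252,\qquad\lambda\approx(0.267,\ 0.259,\ -0.050)',\qquad\Omega\approx\mathrm{diag}(0.753,\ 0.907,\ 0.759).$$

This $\lambda$ is close to their vector $(0.268,\,0.257,\,-0.051)'$.

## 6 CONCLUSION

For covariance matrices with nonzero off-diagonal elements, the theorem of Kuroki and Cai follows from the identity (7) and the explicit vector (8). The construction uses one sign condition, one square root and the least possible number of tetrad equations.

Two matters lie outside this paper. First, the form (2) is a consequence of the IV model in section 4.1, and it does not by itself show that the covariates are valid IVs. Second, all statements here concern exact covariances. How a test based on (9) compares in finite samples with one based on all the tetrad equations is a separate question.
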